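# A Short Proof that Least Squares Monte Carlo Solves a Surrogate Relaxation of an Approximate Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nadarajah, Margot, and Secomandi (2012) state that, if the regression matrices have full column rank, the weights computed by value function least squares Monte Carlo are the unique optimal solution of a surrogate relaxation of an approximate linear program, for some objective function. We prove this theorem by subtracting the normal equations from the constraints and summing with geometric weights. The proof uses neither convex analysis nor linear programming theory. It gives an explicit objective function and establishes uniqueness, which the original argument leaves unproved. We also show that the two error bound theorems of the same working paper are false as stated, and we prove corrected versions that include the ∞-norms of the regression projections.

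## 1 Introduction

Swing contracts, storage assets, and other options with several exercise rights lead to Markov decision problems (MDPs) that are too large to solve exactly. Two common remedies replace the value function with a linear combination of basis functions. Least squares Monte Carlo (LSM; Longstaff and Schwartz 2001, Tsitsiklis and Van Roy 2001) chooses the weights by backward regression. Its value function version, LSMV, is also called regress-later LSM (Glasserman and Yu 2004). Approximate linear programming (ALP; Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) chooses all the weights in one optimization.

Nadarajah, Margot, and Secomandi (2012), henceforth NMS, link the two methods through the surrogate constraints of Glover (1968). Their Theorem 9.2 asserts that, under a rank condition, the LSMV weights uniquely solve a surrogate relaxation of ALP for some objective function. Their Theorem 9.1 is a stage-by-stage counterpart. Nadarajah and Secomandi (2017, 2020) pursue this link, and Lakshminarayanan et al. (2018) study general nonnegative aggregations of ALP constraints. NMS do not designate a main theorem. We take it to be Theorem 9.2, and we also settle their other three theorems.

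NMS argue for Theorem 9.2 by showing that the feasible region is convex, identifying the LSMV weights by induction as the point at which all constraints bind, and invoking a supporting hyperplane there. This shows that the weights are *an* optimal solution, which is also true for the zero objective function. The content of the theorem is uniqueness, and a supporting hyperplane need not deliver it.

Our proof replaces these steps with one estimate. A feasible solution can undercut LSMV at a given stage only in proportion to its deviation from LSMV at the next stage. If each stage is weighted heavily enough relative to the previous one, every deviation is therefore costly. This gives optimality, uniqueness, and a formula for the objective function at once.

The ingredients are classical. Powers of a large constant are the usual way to turn priorities into a single objective (Sherali 1982). Writing a 1-norm as a sum plus twice a negative part is a device used in ALP by de Farias and Van Roy (2004). The relaxation and its connection with the normal equations are due to NMS. Our comparison of proofs is with NMS, as we have not examined the full texts of Nadarajah and Secomandi (2017, 2020).

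The remaining theorems of NMS, 8.2 and 8.3, are ∞-norm error bounds. Their proofs treat least squares projection as nonexpansive in that norm, a property known to fail (Tsitsiklis and Van Roy 1996, Lizotte 2011). Adapting the two-state example of Tsitsiklis and Van Roy (1996), we show that the bounds themselves fail, and we correct them. This finding concerns the 2012 working paper only. We make no claim about the later article of Nadarajah et al. (2017).

We set up the MDP in §2 and the methods in §3. The main theorem is in §4, the error bounds are in §5, and §6 concludes. Appendix A contains the proofs.

## 2 Valuation MDP

The stages are $0,\ldots,N-1$, with $N\ge2$, and $\mathcal J:=\{1,\ldots,N-1\}$. A stage $i$ state consists of an endogenous component $x$ in a finite set $\mathcal X_i$ and a term structure $F_i$. An action $a$ from the finite nonempty set $\mathcal A_i(x)$ earns $r_i(a,F_i)$ and moves $x$ to $x-a\in\mathcal X_{i+1}$. The term structure is a Markov process unaffected by the actions. With discount factor $\delta\in(0,1]$, the value functions satisfy $V_N:=0$ and

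$$V_i(x,F_i)=\max_{a\in\mathcal A_i(x)}\Big\{r_i(a,F_i)+\delta\,\mathbb E\big[V_{i+1}(x-a,\tilde F_{i+1})\mid F_i\big]\Big\}.$$

## 3 LSM and ALP Methods

Fix $P$ sample paths $F^1,\ldots,F^P$ of the term structure. The sampled states at stage $i$ are the pairs $s=(x,p)$ in $\mathcal S_i:=\mathcal X_i\times\{1,\ldots,P\}$. For $i\in\mathcal J$, let $\phi_i$ be a finite column vector of basis functions with finite conditional expectations, and write $\phi_i(s):=\phi_i(x,F_i^p)$.

The regression matrix $Y_i$ has rows $\phi_i(s)^\top$, $s\in\mathcal S_i$. Like NMS, we assume throughout that each $Y_i$ has full column rank. The symmetric matrix $G_i:=Y_i^\top Y_i$ is then invertible. Vector inequalities are componentwise, and $\mathbf 1$ is a vector of ones.

Let $q_i(s,a):=\delta\,\mathbb E[\phi_{i+1}(x-a,\tilde F_{i+1})\mid F_i^p]$. Given stage $i+1$ weights $\beta_{i+1}$, one dynamic programming step produces the vector $h_i(\beta_{i+1})$ with entries

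$$h_{i,s}(\beta_{i+1}):=\max_{a\in\mathcal A_i(x)}\big\{r_i(a,F_i^p)+q_i(s,a)^\top\beta_{i+1}\big\},\qquad s\in\mathcal S_i. \tag{1}$$

By convention, $q_{N-1}$ and all stage $N$ weights are zero.

**LSMV.** For $i=N-1,\ldots,1$, this method obtains $\bar\beta_i$ by regressing $h_i(\bar\beta_{i+1})$ on $Y_i$. Equivalently, it solves the normal equations

$$G_i\bar\beta_i=Y_i^\top h_i(\bar\beta_{i+1}),\qquad i\in\mathcal J. \tag{2}$$

**ALP.** Given state relevance weights $c_i\in\mathbb R^{\mathcal S_i}$, this method minimizes $\sum_{i\in\mathcal J}c_i^\top Y_i\beta_i$ subject to $Y_i\beta_i\ge h_i(\beta_{i+1})$ for all $i\in\mathcal J$.

## 4 Surrogate Relaxation Analysis

Multiplying the stage $i$ constraints of ALP by $Y_i^\top$ leads to the program

$$\min_\beta\ \sum_{i\in\mathcal J}\hat c_i^\top Y_i\beta_i\qquad\text{s.t.}\quad G_i\beta_i\ge Y_i^\top h_i(\beta_{i+1}),\quad i\in\mathcal J. \tag{3}$$

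This is program (29)–(31) of NMS. It is a surrogate relaxation of ALP when the basis functions are nonnegative, as NMS assume. Our proof does not need that assumption.

Theorem 4.1 contains Theorem 9.2 of NMS. It uses the finite constant

$$L:=\max_{1\le i\le N-2}\ \sum_{s=(x,p)\in\mathcal S_i}\|\phi_i(s)\|_1\max_{a\in\mathcal A_i(x)}\big\|G_{i+1}^{-1}q_i(s,a)\big\|_\infty,$$

with $L:=0$ if $N=2$.

**Theorem 4.1.** *Assume that every $Y_i$ has full column rank. Let $M>2L$ and $\hat c_i:=M^iY_i\mathbf 1$ for $i\in\mathcal J$. Then the LSMV weights $\bar\beta$ are the unique optimal solution of (3).*

These state relevance weights do not depend on the rewards, so they can be fixed before LSMV is run. They are nonnegative when the basis functions are. If, in addition, no row of $Y_i$ vanishes, then $\hat c_i$ is strictly positive, as is customary in ALP.

Proposition 4.2 is Theorem 9.1 of NMS. It follows from the same change of variables.

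**Proposition 4.2.** *Assume that every $Y_i$ has full column rank. Set $\beta^{SR}_N:=0$ and, for $i=N-1,\ldots,1$, let $\beta_i^{SR}$ solve*

$$\min_{\beta_i}\ (Y_i\mathbf 1)^\top Y_i\beta_i\qquad\text{s.t.}\quad G_i\beta_i\ge Y_i^\top h_i(\beta^{SR}_{i+1}).$$

*Then the stage $i$ program has the unique optimal solution $\bar\beta_i$.*

The two results use the same objective function at each stage, apart from the factor $M^i$. Example 4.3 shows that this factor cannot be dropped from Theorem 4.1.

**Example 4.3.** Take $N=3$, $P=2$, one endogenous state, one action, and zero rewards. Let $F_{i,2}$ be the stage $i$ price of the futures contract maturing at stage 2. This price is a martingale, and we take $F^p_{1,2}=1$ and $F^p_{2,2}=p$. Use $\phi_1=1$ and $\phi_2=(1,F_{2,2})^\top$. Then $\bar\beta=0$, $G_1=2$, and $G_2=\begin{pmatrix}2&3\\3&5\end{pmatrix}$.

In the variables $w:=G_1\beta_1$ and $(y,z)^\top:=G_2\beta_2$, the constraints of (3) are $y,z\ge0$ and $w\ge2\delta(2y-z)$. For $\hat c_i=M^iY_i\mathbf 1$ with $M>0$, the objective function is $Mw+M^2(y+z)$. Minimizing over $w$ leaves

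$$M\big[(M+4\delta)y+(M-2\delta)z\big].$$

The program is unbounded if $M<2\delta$, which includes $M=1$ when $\delta>1/2$. If $M=2\delta$, the objective function defines a supporting hyperplane at $\bar\beta$, yet a whole ray is optimal. The supporting hyperplane argument alone therefore does not give uniqueness.

## 5 Error Bound Analysis

**Assumptions.** As in §8 of NMS, we now replace $\mathbb E$ with an expectation $\mathbb E^s$ given by transition probabilities among the sampled term structures. The dynamic programming operators on functions of the sampled states are

$$(T_ig)(x,F_i^p):=\max_{a\in\mathcal A_i(x)}\Big\{r_i(a,F_i^p)+\delta\,\mathbb E^s\big[g(x-a,\tilde F_{i+1})\mid F_i^p\big]\Big\},$$

$$(T_i^Cg)(x,F_i^p):=\delta\,\mathbb E^s\Big[\max_{a\in\mathcal A_{i+1}(x)}\big\{r_{i+1}(a,\tilde F_{i+1})+g(x-a,\tilde F_{i+1})\big\}\ \Big|\ F_i^p\Big].$$

The sampled value functions are $V_i^s=T_iV^s_{i+1}$, with $V_N^s=0$. The sampled continuation functions are $C_i^s=T_i^CC_{i+1}^s$, with $C^s_{N-1}=0$. Let $\Pi_i:=Y_iG_i^{-1}Y_i^\top$. NMS analyze three methods, started from $\hat V_N=0$ or $\hat C_{N-1}=0$:

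- LSMV sets $\hat V_i:=\Pi_iT_i\hat V_{i+1}$.
- 2ALPD considers the vectors in the column space of $Y_i$ that dominate $T_i\hat V_{i+1}$, assumed to exist, and takes as $\hat V_i$ the one nearest to $T_i\hat V_{i+1}$ in the 2-norm.
- LSMC evaluates $T_i^C\hat C_{i+1}$ with the expectation replaced by the realization on path $p$. It obtains $\hat C_i$ by projecting the result on its own basis functions, whose regression matrix also has full column rank.

**Analysis.** Define $e_i^*:=\|\Pi_iV_i^s-V_i^s\|_2$ and $\bar e_i:=\|\hat V_i-\Pi_iT_i\hat V_{i+1}\|_\infty$, where the 2-norm is not normalized. For LSMV, $\bar e_i=0$. Theorem 8.2 of NMS asserts that LSMV and 2ALPD satisfy

$$\|\hat V_i-V_i^s\|_\infty\le\sum_{j=i}^{N-1}\delta^{j-i}(e_j^*+\bar e_j),\qquad i\in\mathcal J. \tag{4}$$

Their Theorem 8.3 asserts the *LSMC analogue* of (4). It is obtained by using $\hat C$, $C^s$, $T^C$, and the LSMC projections in place of $\hat V$, $V^s$, $T$, and $\Pi$, with the stages running from $0$ to $N-2$. Proposition 5.1 refutes all three bounds.

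**Proposition 5.1.** *Let $\delta\in(0,1]$ and suppose that $(6/5)^{N-2}>(N-1)\sqrt{5P}$. There is an option with one exercise right and one positive basis function per stage such that, for all sample paths and every $\mathbb E^s$, inequality (4) fails at stage 1 for both LSMV and 2ALPD, and its LSMC analogue fails at stage 0.*

The condition holds, for instance, when $(P,N)$ is $(1,24)$ or $(1000,47)$.

The derivation in NMS becomes valid once it accounts for the operator ∞-norm of $\Pi_i$. This norm is the largest absolute row sum of $\Pi_i$, which we denote by $\Lambda_i$.

**Proposition 5.2.** *Under the assumptions of this section, LSMV and 2ALPD satisfy*

$$\|\hat V_i-V_i^s\|_\infty\le\sum_{j=i}^{N-1}\delta^{j-i}\Big(\prod_{l=i}^{j-1}\Lambda_l\Big)(e_j^*+\bar e_j),\qquad i\in\mathcal J, \tag{5}$$

*and the LSMC analogue of (5) holds.*

The original bounds are thus correct when every $\Lambda_i$ equals 1, as happens when the basis functions are the indicators of a partition of the sampled states. In the instance of Proposition 5.1, $\Lambda_i=6/5$, and the LSMV error matches the right side of (5) up to a factor that does not depend on $N$.

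## 6 Conclusions

Under the full rank assumption, the characterization of LSMV as the unique solution of (3) follows from the normal equations and one Lipschitz estimate. A suitable objective function is obtained by scaling the stagewise objective functions of NMS geometrically. The error bounds of NMS do not hold in their stated generality, but they do hold once the ∞-norms of the projections are included.

## A Proofs

### A.1 Proofs for §4

*Proof of Theorem 4.1.* By (2), $\bar\beta$ is feasible. Let $\beta$ be any feasible solution. Set $u_N:=0$ and, for $i\in\mathcal J$,

$$u_i:=G_i(\beta_i-\bar\beta_i),\qquad v_i:=Y_i^\top\big[h_i(\beta_{i+1})-h_i(\bar\beta_{i+1})\big].$$

Subtracting (2) from the constraints of (3) gives $u_i\ge v_i$.

We have $v_{N-1}=0$. For $i\le N-2$, definition (1) gives

$$|h_{i,s}(\beta_{i+1})-h_{i,s}(\bar\beta_{i+1})|\le\max_a\big|q_i(s,a)^\top G_{i+1}^{-1}u_{i+1}\big|\le\max_a\big\|G_{i+1}^{-1}q_i(s,a)\big\|_\infty\,\|u_{i+1}\|_1.$$

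Multiplying by $\|\phi_i(s)\|_1$ and summing over $s$ shows that $\|v_i\|_1\le L\|u_{i+1}\|_1$. Real numbers $u\ge v$ satisfy $u\ge|u|-2|v|$, so

$$\mathbf 1^\top u_i\ge\|u_i\|_1-2L\|u_{i+1}\|_1,\qquad i\in\mathcal J.$$

Since $\hat c_i^\top Y_i=M^i\mathbf 1^\top G_i$, the objective value of $\beta$ minus that of $\bar\beta$ is

$$\sum_{i\in\mathcal J}M^i\,\mathbf 1^\top u_i\ \ge\ \sum_{i\in\mathcal J}M^i\big(\|u_i\|_1-2L\|u_{i+1}\|_1\big)\ \ge\ (M-2L)\sum_{i\in\mathcal J}M^{i-1}\|u_i\|_1.$$

The last expression is positive unless every $u_i$ is zero. As each $G_i$ is invertible, that happens only for $\beta=\bar\beta$. □

*Proof of Proposition 4.2.* Suppose that $\beta_{i+1}^{SR}=\bar\beta_{i+1}$, which is true for $i=N-1$. By (2), in the variable $u_i=G_i(\beta_i-\bar\beta_i)$ the stage $i$ program minimizes $\mathbf 1^\top u_i$ plus a constant over $u_i\ge0$. Its only optimal solution is $u_i=0$, so $\beta_i^{SR}=\bar\beta_i$. □

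### A.2 Proofs for §5

*Proof of Proposition 5.1.* Let $\mathcal X_i=\{0,1\}$, $\mathcal A_i(0)=\{0\}$, and $\mathcal A_i(1)=\{0,1\}$. Set $r_{N-1}(a,\cdot)=a$ and $r_i=0$ for $i<N-1$. Every method uses the single basis function $2-x$ at every stage, so the rank condition holds.

No function below depends on the term structure, and hence the sample paths and $\mathbb E^s$ play no role. We write a function as the pair of its values at $x=0$ and $x=1$. Let $k:=N-1-i$. Then

$$V_i^s=\delta^k(0,1),\qquad \Pi_i(y,z)=\frac{2y+z}{5}\,(2,1),\qquad e_i^*=\delta^k\sqrt{4P/5}.$$

Consequently,

$$\sum_{j=i}^{N-1}\delta^{j-i}e_j^*=(k+1)\,\delta^k\sqrt{4P/5}.$$

At stage $N-1$ the regression target is $(0,1)$. Its projection is $\frac15(2,1)$, and the nearest multiple of $(2,1)$ that dominates it is $(2,1)$. At an earlier stage, $T_i$ maps $b(2,1)$, for $b\ge0$, to $(2\delta b,2\delta b)$. The projection of this vector is $\frac{6\delta}{5}b(2,1)$, and its nearest dominating multiple is $2\delta b(2,1)$. Therefore

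$$\hat V_i=\tfrac15(6\delta/5)^k(2,1)\ \text{ for LSMV},\qquad \hat V_i=(2\delta)^k(2,1)\ \text{ for 2ALPD}.$$

For LSMV, the error at $x=0$ is $\frac25(6\delta/5)^k$. Inequality (4) would then imply $(6/5)^k\le(k+1)\sqrt{5P}$, which is false at $i=1$.

For 2ALPD, $\bar e_{N-1}=8/5$, and $\bar e_i=\frac45(2\delta)^k$ when $k\ge1$. Hence

$$\sum_{j=i}^{N-1}\delta^{j-i}\bar e_j=\delta^k\Big[\tfrac85+\tfrac45\big(2^{k+1}-2\big)\Big]=\tfrac85(2\delta)^k.$$

The error at $x=0$ is $2(2\delta)^k$. Inequality (4) would then imply $2^k\le(k+1)\sqrt{5P}$, which is also false at $i=1$.

For LSMC, each realization equals its expectation, so the analogue of $\bar e_i$ is zero. Moreover, $T_i^C(\delta g)=\delta T_{i+1}g$ for every $g$ that depends on $x$ alone. Backward induction gives $C_i^s=\delta V^s_{i+1}$ and $\hat C_i=\delta\hat V_{i+1}$, where $\hat V$ is the LSMV approximation. The LSMC inequality at stage 0 is thus $\delta$ times the LSMV inequality at stage 1, and it fails as well. □

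*Proof of Proposition 5.2.* We use the same decomposition as NMS:

$$\hat V_i-V_i^s=(\hat V_i-\Pi_iT_i\hat V_{i+1})+\Pi_i(T_i\hat V_{i+1}-T_iV^s_{i+1})+(\Pi_iV_i^s-V_i^s).$$

Maximization and expectation are nonexpansive in the ∞-norm, so $T_i$ is $\delta$-Lipschitz in that norm. Together with $\|\cdot\|_\infty\le\|\cdot\|_2$, this gives

$$\|\hat V_i-V_i^s\|_\infty\le\bar e_i+\delta\Lambda_i\|\hat V_{i+1}-V^s_{i+1}\|_\infty+e_i^*.$$

Iterating up to $\hat V_N=V_N^s=0$ yields (5). The operator $T_i^C$ is $\delta$-Lipschitz for the same reason, and $\hat C_{N-1}=C^s_{N-1}=0$. The same two displays therefore prove the LSMC analogue. □
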